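# The Detection Threshold of Random Forest Impurity Importance and the Square-Root Rule for mtry

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the weakest signal that the mean decrease in impurity (MDI) of Breiman's random forest is guaranteed to rank above noise. With $n$ observations, $p$ predictors and $q=\texttt{mtry}$ candidates per node, the threshold for the variance explained by a variable's best split is
$$\frac1n+\frac1q+\frac qp .$$
The upper bound covers arbitrary regression functions, bootstrap sampling and greedy CART trees of polylogarithmic depth, including fully grown trees on discrete predictors. The matching lower bound holds for fully grown forests with any number of trees. The threshold is minimized at the customary default $q=\sqrt p$. With this choice, a forest recovers $s$ equally weak variables from about $s$ observations, for $s$ up to about $\sqrt p$, even when it predicts no better than a constant. We also show that a variable acting only through a chain of $r$ others emerges from the noise at $q\approx p^{r/(r+1)}$.

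## 1 Introduction

Random forests [4] are often fitted in order to find out which predictors matter. The usual score is MDI, which credits each variable with the impurity removed by its splits. A fully grown tree removes all the impurity in its sample, so MDI distributes the noise among the variables together with the signal.

### 1.1 From stumps to forests

Klusowski and Tian [8] asked whether the MDI ranking has finite sample guarantees and how it compares with other screening methods. They answered both questions for trees with a single split, and left the analysis and the benefits of further splits as open problems. They also suggested that a tree model may select variables well while predicting poorly.

For a forest, the answers depend on `mtry`, the number of variables examined at each node. The customary defaults are $\sqrt p$ for classification and $p/3$ for regression [14]. They rest on experiments and have lacked theoretical support [15].

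### 1.2 New contributions

- **A threshold.** MDI ranks a variable above every irrelevant one when its signal exceeds $1/n+1/q+q/p$, up to logarithms (Theorem 1). None of the three terms can be removed (Theorem 2).
- **The square-root rule.** The choice $q=\sqrt p$ is therefore optimal for ranking, in the worst case and up to logarithms. At $q=p/3$, a signal of inverse polylogarithmic size can be missed at every polynomial sample size.
- **Selection without prediction.** In the sparse linear model, MDI attains the optimal sample size up to logarithms while the forest explains a vanishing fraction of the signal (Corollary 1).
- **The benefit of further splits.** MDI detects variables with no marginal effect once `mtry` passes a second threshold, which depends on the order of the interaction (Theorem 3).

To our knowledge, these are the first matching upper and lower bounds for the ranking produced by a deep empirical forest.

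### 1.3 Organization

Section 2 describes the setting, the algorithm and earlier work, and Section 3 states three lemmas. The main results are in Sections 4 and 5. Section 6 compares MDI with other methods, and Section 7 concludes. Full proofs are in the appendix.

## 2 Setup and algorithm

### 2.1 Learning setting

We observe $n$ independent copies, called rows, of $(\mathbf X,Y)\in\mathbb R^p\times\mathbb R$, where $n,p\ge2$. The regression function $g(\mathbf X)=\mathbb E[Y\mid \mathbf X]$ depends on a set $\mathcal S$ of $s$ relevant variables. The other variables are irrelevant.

A *cell* $t$ is an intersection of constraints $x_l\le z$ or $x_l>z$. A cut along $X_l$ divides it into $t'$ and $t''$. The population gain of $X_l$ in $t$ is
$$G_l(t)=\sup_{\text{cuts along }X_l}\frac{P(t')P(t'')}{P(t)}\big(\mathbb E[Y\mid t']-\mathbb E[Y\mid t'']\big)^2 .$$
The *signal* of $X_l$ is $\delta_l=G_l(\mathbb R^p)$, the variance explained by its best decision stump.

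### 2.2 The forest

Each of the $B$ trees is grown on its own bootstrap sample of size $n$. Let $N(t)$ be the number of bootstrap draws in $t$, and let $\overline Y_t$ be their mean response. The empirical gain is
$$\Gamma_l(t)=\max_{\text{cuts along }X_l}\frac{N(t')N(t'')}{N(t)}\big(\overline Y_{t'}-\overline Y_{t''}\big)^2,$$
where both sides must be nonempty. We set $\Gamma_l(t)=-\infty$ if $X_l$ is constant on the draws in $t$.

At each node, $q$ candidates are drawn without replacement. The node is split at the best cut of the candidate with the largest gain. Ties between variables are broken uniformly at random, and ties between cuts in favor of the leftmost. A node is a leaf if its responses are all equal (it is *pure*), if all candidates are constant on it, or if it has depth $D\ge1$. A *fully grown* forest has no depth limit. The importance of $X_j$ is
$$\mathrm{MDI}_j=\frac1B\sum_{\text{trees}}\ \frac1n\sum_{t\text{ split on }X_j}\Gamma_j(t).$$
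For binary $Y$, this is proportional to Gini importance.

### 2.3 Assumptions

**Assumption 1 (Bounded response).** $|Y|\le1$.

**Assumption 2 (Irrelevant variables).** The irrelevant variables are jointly independent of $(\mathbf X_{\mathcal S},Y)$. They form mutually independent blocks of at most $b$ variables. For each irrelevant $X_k$, at least $\theta p$ blocks contain a variable with the same law as $X_k$.

**Assumption 3 (Bounded total signal).** $\sum_j\delta_j\le\kappa$.

**Assumption 4 (Discrete predictors).** $\mathbb P(X_l=z\mid \mathbf X_{-l})\ge a$ for every $l$ and every $z$ in the support of $X_l$.

Here $b,\theta,\kappa,a$ are positive constants. Assumption 2 permits several types of noise variables and local dependence among them. If the relevant variables are pairwise independent, Bessel's inequality gives Assumption 3 with $\kappa=1$. Assumption 4 is used only to remove the depth limit. We assume no smoothness or additivity of $g$.

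### 2.4 Notation

We write
$$\rho=\frac qp,\qquad L=\log(np),\qquad \Lambda=DL,\qquad \tau=\frac1n+\frac1q+\frac qp .$$
The constants $c,C>0$ may change from line to line. They depend only on the constants in the assumptions and on other parameters declared fixed. A statement holds *with high probability* (w.h.p.) if, for any fixed $\ell$, its constants can be chosen so that it fails with probability at most $(np)^{-\ell}$.

### 2.5 Prior art

Ranking guarantees for single splits are proved in [7, 8], and [2] obtains the optimal sample size $s\log p$ for them in linear models. For deeper trees, Louppe et al. [11] analyze population MDI and describe how strong variables mask weak ones. Scornet [16] finds the limit of MDI for additive models in fixed dimension. Li et al. [10] bound the expected total importance of irrelevant variables by $C\Lambda$ divided by the minimum leaf size, which is uninformative for fully grown trees.

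The closest work on `mtry` is that of Soonaye, Pinot and Scornet [17]. They bound the MDI of population forests in linear models, building on the observation in [6, Section 15.3.4] that the chance of being a candidate is hypergeometric. In a population forest, irrelevant variables have importance zero, so there is no noise level to exceed.

The preference of MDI for variables with many cut points was documented in [18] and proved in fixed dimension in [9]. Our lower bound establishes and uses a high-dimensional form of it. Durst, Fröhlich and Behr [5] show that large correlated blocks also bias the competition between variables, which motivates Assumption 2.

## 3 Preliminaries

The first lemma is an adaptive concentration bound in the spirit of [21]. It needs no lower bound on the size of a node.

**Lemma 1.** *Under Assumption 1, w.h.p., for every $l$ and every cell $t$ with fewer than $D$ constraints,*
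$$\big|\sqrt{N(t)}-\sqrt{nP(t)}\big|\le C\sqrt\Lambda,\qquad \big|\sqrt{\max(\Gamma_l(t),0)}-\sqrt{nG_l(t)}\big|\le C\sqrt\Lambda .$$

Under Assumption 2, an irrelevant variable has $G_k(t)=0$ in every cell, so all its empirical gains are at most $C\Lambda$. We next bound how often it can be selected.

Index the positions in a tree by binary strings $u$, called *addresses*. Give each pair $(u,l)$ an independent uniform tie-breaker $U_{u,l}$. The *score* of $X_l$ at $(t,u)$ is the pair $(\Gamma_l(t),U_{u,l})$, ordered lexicographically.

Fix a variable $j$, and let its block be $\{j\}$ if it is relevant. We generate the candidates at $u$ as follows. Draw a uniform $(q-1)$-subset $O_u$ of the other variables and an independent $\xi_u\sim\mathrm{Bernoulli}(\rho)$. The last candidate is $j$ if $\xi_u=1$. Otherwise it is uniform among the remaining variables other than $j$.

A column of $n$ values in position $j$ *leads* at $(t,u)$ if $t$ is impure, the column is nonconstant on $t$, and its score exceeds that of every member of $O_u$ outside the block of $j$. A split on $j$ requires that it leads and that $\xi_u=1$.

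Let $\mu$ be the law of some irrelevant variable. Let $w(t,u)$ be the probability that a fresh column with i.i.d. $\mu$ entries and a fresh tie-breaker leads, with everything else held fixed.

**Lemma 2.** *Under Assumption 2, w.h.p., $w(t,u)\le\eta:=C\Lambda/q$ for all cells with fewer than $D$ constraints and all addresses of length less than $D$.*

**Lemma 3.** *Under Assumption 4, w.h.p. over the data, every fully grown tree has depth at most $CL$.*

Under Assumption 4, our high probability bounds therefore apply to fully grown forests, with $\Lambda\asymp L^2$.

## 4 MDI for nonparametric models

### 4.1 Preliminary results

**Proposition 1.** *Under Assumptions 1 and 2, if $B\ge L/\rho$, then w.h.p.*
$$\max_{k\notin\mathcal S}\mathrm{MDI}_k\le C\Lambda^3\rho\,\tau .$$
*Suppose also that $b=1$, that $\rho\le c/\Lambda^2$, and that each irrelevant variable is binary or has a continuous law. Then $\tau$ may be replaced by $1/n+1/q$.*

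**Proposition 2.** *Let $s_j=\#\{l\ne j:\delta_l\ge\delta_j/4\}$. Under Assumption 1, if $\delta_j\ge C\Lambda/n$, $s_j\rho\le1/2$ and $B\ge CL/\rho$, then w.h.p. $\mathrm{MDI}_j\ge\rho\,\delta_j/8$.*

Both bounds carry the factor $\rho$. Small `mtry` dilutes the importance of a relevant variable, but it dilutes the excess importance of the luckiest irrelevant variable equally.

### 4.2 Main results

**Theorem 1.** *Suppose Assumptions 1–3 hold and $B\ge CLp/q$. Then w.h.p. every variable with*
$$\delta_j\ge C\Lambda^3\Big(\frac1n+\frac1q+\frac qp\Big)\tag{1}$$
*has larger MDI than every irrelevant variable. In particular, if (1) holds for all $j\in\mathcal S$, then the top $s$ variables are exactly $\mathcal S$. Assumption 3 may be replaced by $sq\le p/2$. Under Assumption 4, the conclusion holds for fully grown forests with $L^6$ in place of $\Lambda^3$.*

*Proof.* We have $s_j\le s$, and Assumption 3 gives $s_j\le4\kappa/\delta_j$. Under either hypothesis, a variable satisfying (1) has $s_j\rho\le1/2$. Compare Propositions 1 and 2, take a union bound over $j$, and use Lemma 3 for the last claim. ∎

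**Theorem 2.** *For every integer $K\ge1$ there is a constant $A$ with the following property. Let $n,p\to\infty$, with $L^A\le q\le p$ and*
$$0<\delta\le L^{-A}\Big(\frac1n+\frac1q+\frac qp\Big).$$
*There are models satisfying Assumptions 1–4, with constants depending only on $K$, in which $Y\in\{-1,1\}$, the predictors are independent, $g$ is coordinatewise monotone, $s=o(p)$, and $\min_{j\in\mathcal S}\delta_j=\delta_1=\delta$. In these models, the fully grown forest with any number of trees satisfies*
$$\sum_{k\notin\mathcal S}\mathrm{MDI}_k\to1\ \text{ in probability},\qquad \limsup\, p\,\mathbb E\,\mathrm{MDI}_1\le\min(1,4/K).\tag{2}$$
*Hence the probability that $\mathrm{MDI}_1$ reaches even the average importance of the irrelevant variables is at most $4/K+o(1)$. For $K=1$, the predictors are identically distributed.*

*Proof sketch.* The variable $X_1$ is binary, and the irrelevant variables have $K+1$ levels. The signal of $X_1$ is visible only in nodes with at least about $1/\delta$ draws. If $\delta\ll1/n$, there are no such nodes. If $\delta\ll1/q$, they contribute only $o(1/p)$. If $\delta\ll q/p$, the model has room for so many stronger variables that one of them is a candidate at every such node.

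In the remaining nodes, $X_1$ behaves like a single cut of an irrelevant variable. Hypercontractivity and a second moment argument show that the successes of the $K$ cuts overlap little. Some cut therefore earns at most a fraction $4/K$ of that variable's importance. Appendix C has the full proof.

### 4.3 Minimum signal strengths

For fully grown forests and $q\ge L^A$, the two theorems place the worst-case threshold between $L^{-A}\tau$ and $CL^6\tau$. Up to logarithms:

| `mtry` | Weakest signal guaranteed to outrank the noise |
|---|---|
| $q\le\sqrt p$ | $1/n+1/q$ |
| $q=\sqrt p$ | $1/n+1/\sqrt p$ |
| $q\ge\sqrt p$ | $1/n+q/p$ |
| $q=p/3$ or $q=p$ | $1$ |

The choice $q=\sqrt p$ minimizes $\tau$ for every $n$. When $n\ge\sqrt p$, it is the only optimal choice up to logarithms.

**Remark 1.** Klusowski and Tian [8] measure signal by $v_j=\mathrm{Var}(\mathbb E[Y\mid X_j])$. If this marginal projection is monotone, then $v_j/(4\log(8/v_j))\le\delta_j\le v_j$ (Appendix E). The same threshold then applies to $v_j$.

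**Remark 2.** Suppose $\mathbb P(|Y|>y)\le2e^{-y^2/\sigma^2}$ for a fixed $\sigma$. Clipping $Y$ at $C\sigma\sqrt L$ leaves the data unchanged w.h.p. It changes each $\sqrt{\delta_j}$ by at most the root mean square of the part removed, which is negligible. After rescaling, Theorem 1 holds with one more factor of $L$ in (1).

## 5 MDI for interactions

A stump cannot detect a variable with $\delta_j=0$. A forest can, by first splitting on other variables. Such hierarchical, or staircase, structure is known to govern what greedy methods learn [1, 20]. The next theorem shows how large `mtry` must be for MDI to exploit it.

**Theorem 3.** *Fix an integer $r\ge0$.*

*(a) Suppose Assumptions 1 and 2 hold with $b=1$, each irrelevant variable is binary or continuous, and $\rho\le\min\{1/(2s),c/\Lambda^2\}$. Let $X_1,\dots,X_r$ be binary, and let $t_i=\{X_1=z_1,\dots,X_i=z_i\}$ for some values $z_i$. Suppose $G_{i+1}(t_i)\ge\delta\ge C\Lambda/n$ for $0\le i\le r$, and $B\ge CL\rho^{-(r+1)}$. Then w.h.p. $\mathrm{MDI}_{r+1}\ge c\delta\rho^{r+1}$, and*
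$$\mathrm{MDI}_{r+1}\ge\frac{c\,\delta\,\rho^r\min(n,q)}{\Lambda^3}\,\max_{k\notin\mathcal S}\mathrm{MDI}_k .$$

*(b) Let $r\ge1$, let $\mathbf X$ be uniform on $\{-1,1\}^p$, and let $Y\in\{-1,1\}$ with*
$$g(\mathbf x)=(x_1+x_1x_2+\dots+x_1\cdots x_{r+1})/(r+1).$$
*If $n,p\to\infty$ and $L^2\le q=o(p^{r/(r+1)}/L)$, then the fully grown forest satisfies $\sum_{k\notin\mathcal S}\mathrm{MDI}_k\to1$ in probability and $\limsup p\,\mathbb E\,\mathrm{MDI}_{r+1}\le r$.*

In the model of (b), part (a) applies with $\delta=2^{-r}(r+1)^{-2}$. For $n\ge q$, the ratio of $\mathrm{MDI}_{r+1}$ to the noise level therefore changes from bounded to divergent at $q=p^{r/(r+1)}$, up to logarithms. For pairwise interactions the critical value is again $\sqrt p$. This agrees with simulations in which forests lose power against interactions as $p$ grows [23].

The case $r=0$ of (a) shows that, for these noise variables, the term $q/p$ disappears when few relevant variables compete.

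## 6 Comparing MDI with other model selection methods

**Decision stumps.** Lemma 1 with $D=1$ shows that stump screening needs only $\delta_j\ge CL/n$. When $p\ge n^2$, the forest with $q=\sqrt p$ matches this up to logarithms. When $n$ is polynomially larger than $\sqrt p$, no value of $q$ covered by Theorem 2 does.

**Minimum sample size.** In the linear model with $\beta_j^2\asymp1/s$, any method needs a sample size of order $s\log(p-s)$ [22]. A forest of polylogarithmic depth attains this up to logarithms.

**Corollary 1.** *Let $\mathbf X\sim\mathcal N(0,I_p)$ and $Y=\sum_{j\in\mathcal S}\beta_jX_j+\varepsilon$, with $\beta_j^2\asymp1/s$ and independent Gaussian noise of fixed variance. Take $q=\lceil\sqrt p\rceil$ and $B\ge CL\sqrt p$. If $\min(n,\sqrt p)\ge Cs\Lambda^3L$, then w.h.p. the top $s$ variables are exactly $\mathcal S$. At the same time, the forest predictor $\hat g$, which averages the leaf means, satisfies*
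$$\mathbb E_{\mathbf X}\big(\hat g(\mathbf X)-g(\mathbf X)\big)^2\ge\mathrm{Var}(g(\mathbf X))-C\sqrt{\Lambda/s}.$$

For $s\gg\Lambda$, the forest selects perfectly and asymptotically predicts no better than a constant. This confirms the suggestion in [8] for forests. The prediction bound uses a standard argument about shallow trees; compare [13, 19].

## 7 Discussion and conclusion

The three terms of the threshold come from sampling error, fitted noise and masking. The last two balance at $q=\sqrt p$. Larger values help with interactions but can hide weak main effects.

The logarithmic factors are not optimized, and continuous predictors require a depth limit or binning. The ranking failure in Theorem 2 uses predictors with different numbers of levels. For identically distributed predictors, we prove only that the expected importance of the weak variable is at most $1+o(1)$ times the noise level. Whether a very large forest can exploit that vanishing gap remains open.

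## Appendix

We repeatedly use three facts. A subtree rooted at $t$ has fewer than $2N(t)$ nodes. The sum of $N(t)$ over nodes of depth less than $D$ is at most $nD$. The importances in one tree sum to at most the bootstrap variance of $Y$, with equality if all leaves are pure.

## A Proofs of Lemmas 1–3

**Proof of Lemma 1.** We use the Vapnik–Chervonenkis relative deviation bounds [3, Theorem 5.1]. For a class of sets with shatter coefficient $\Pi$, they imply that with probability at least $1-2\epsilon$, every set $E$ in the class satisfies
$$\big|\sqrt{P_n(E)}-\sqrt{P(E)}\big|\le2\sqrt{\log(4\Pi(2n)/\epsilon)/n}.$$
Take the sets $t\times\{Y>y\}$, where $t$ has at most $D$ constraints. Then $\log\Pi(2n)\le C\Lambda$. Apply the bound to the data and then, conditionally, to the bootstrap sample. This gives the first claim. Integrating over $y\in[-1,1]$ gives
$$\big|N(t)\overline Y_t-nP(t)\mathbb E[Y\mid t]\big|\le C\big(\sqrt{nP(t)\Lambda}+\Lambda\big).$$

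Fix a cut and put $m=n\min(P(t'),P(t''))$. Let $C_1$ be a large constant. If $m\le C_1\Lambda$, then the empirical gain and $n$ times the population gain are both $O(\Lambda)$, since each is at most four times the size of the smaller side.

If $m>C_1\Lambda$, both child counts have relative error $O(\sqrt{\Lambda/m})$, and hence so does $(1/N(t')+1/N(t''))^{-1}$. The population counterpart of this factor is at most $m$. Both child means have absolute error $O(\sqrt{\Lambda/m})$. The square roots of the two gains therefore differ by $O(\sqrt\Lambda)$. Take the supremum over cuts. ∎

**Proof of Lemma 2.** We may assume $q\ge C\Lambda$, since otherwise $\eta\ge1$. The rows in a nonempty cell are specified by at most $D$ triples, each consisting of a variable, a row supplying the threshold, and a side. There are at most $(2np+1)^D$ such descriptions and $2^D$ addresses. Fix one of each.

Discard the block of $j$ and the blocks appearing in the description. At least $\theta p/2$ remaining blocks contain a variable of law $\mu$; choose one from each. Except with probability $e^{-cq}$, the set $O_u$ contains at least $\theta q/8$ of the chosen variables.

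Condition on $O_u$, the responses, the bootstrap sample and the columns in the description. The scores of these variables are independent copies of the fresh score, whose law has no atoms. Their upper tail probabilities are thus independent and uniform. If $w(t,u)>\eta$, all of them exceed $\eta$, which has probability at most $e^{-\eta\theta q/8}$. A union bound finishes the proof. ∎

**Proof of Lemma 3.** Passing to a child removes at least one value from the range of a variable. By Assumption 4, this multiplies the probability of the cell by at most $1-a$. There are at most $(2p/a)^d$ cells reachable in $d$ such steps. The probability that one of them contains at least $d$ rows is at most $(2np\,e^{-ad}/a)^d$, which is negligible for $d=\lceil CL\rceil$. A node with fewer than $d$ distinct rows has a subtree of depth less than $d$. The total depth is therefore at most $2d$. ∎

## B Proofs of Propositions 1 and 2

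Let $\zeta_i$ be indicators whose conditional probability given the past is at most $\pi$, and let $\omega_i\in[0,\omega]$ be predictable. With probability at least $1-e^{-y}$,
$$\sum_i\omega_i\zeta_i\le2\pi\sum_i\omega_i+\omega y.\tag{3}$$
Indeed, $\exp\big(\sum_i(\omega_i/\omega)(\zeta_i-2\pi)\big)$ is a supermartingale, because $e^x-1\le2x$ on $[0,1]$.

Also, if each tree has some property with probability at least $1-(np)^{-2\ell}$, Markov's inequality shows that with probability at least $1-(np)^{-\ell}$, all but a fraction $(np)^{-\ell}$ of the trees have it. This holds for any $B$. The exceptional trees contribute negligibly to the averages below.

**Proof of Proposition 1.** Fix $k\notin\mathcal S$, and use the construction of Section 3 with $j=k$ and $\mu$ the law of $X_k$. In a tree $T$, let $R$ be the number of splits on $k$. Let $W$ be the number of nodes of depth less than $D$ at which $k$ leads. Bars denote averages over the forest.

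Reveal the nodes tree by tree in breadth-first order, revealing $\xi_u$ after $O_u$ and the tie-breakers. Then (3) gives $\overline R\le2\rho\overline W+CL/B$ w.h.p. By Lemma 1 and $L/B\le\rho$,
$$\mathrm{MDI}_k\le C\Lambda\rho\,(\overline W+1)/n.\tag{4}$$

*General case.* Let $T^\circ$ be grown with the same randomness as $T$, but ignoring candidates in the block of $k$. Condition on everything except the columns of that block and the tie-breakers of $k$. This fixes $T^\circ$ and the values of $w$ at its nodes.

The nodes at one level have disjoint rows, so the events that $k$ leads at them are independent. By Lemma 2 and (3), w.h.p. the number of nodes of $T^\circ$ at which $k$ leads is at most
$$D(2n\eta+CL)\le C\Lambda^2(n/q+1).\tag{5}$$

A node of $T$ that is not a node of $T^\circ$ lies below a node at which a member of the block was a candidate. The number $V$ of such nodes is at most $\sum_t2N(t)\zeta_t$. Here $\zeta_t$ indicates that the candidates at $t$ meet the block, and has conditional probability at most $b\rho$. Applying (3) to the whole forest gives
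$$\overline V\le4b\rho nD+CnL/B\le C\rho nD.$$
Hence $\overline W\le C\Lambda^2n\tau$, and (4) gives the first bound.

*Binary case, $b=1$.* Below a split on $k$, the variable is constant and cannot lead. Every other node of $T$ belongs to $T^\circ$. So $W$ itself satisfies (5).

*Continuous case, $b=1$.* An *instruction set* $I$ is a set of pairs $(u,i)$ with distinct addresses $u$ and $1\le i\le n$. Let $T_I$ be grown like $T^\circ$, with one change. At each $(u,i)\in I$, the node is cut after its $i$th smallest distinct value of $X_k$, or made a leaf if that is impossible. Then $T=T_I$ for some $I$ with $|I|=R$.

Fix $I$ and a level $d$. Permuting the values of $X_k$ among the rows of a level-$d$ node leaves the row sets at all levels up to $d$ unchanged. Given these row sets and the previous conditioning, the orderings of $X_k$ within the level-$d$ nodes are therefore independent and uniform. Gains depend on $X_k$ only through these orderings. So $k$ leads independently at these nodes, with probabilities $w(t,u)$.

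There are at most $(2^Dn)^e$ instruction sets of size $e$. Apply (3) with $y=C(e+1)(D+L)$ to the nodes with $w\le\eta$, and take a union bound over $I$ and $d$. Together with Lemma 2, this shows that w.h.p.
$$W\le2Dn\eta+CD(D+L)(R+1).$$
By (3), we also have $R\le2\rho W+CL$ w.h.p. Since $D(D+L)\le2\Lambda^2$ and $\rho\le c/\Lambda^2$, the resulting multiple of $W$ can be absorbed on the left. Thus $W\le C\Lambda^2(n/q+1)$.

In the last two cases, (4) gives the improved bound. A union bound over $k$ completes the proof. ∎

**Proof of Proposition 2.** Take $C$ so large that the error in Lemma 1 is at most $\sqrt{n\delta_j}/4$. At the root, $\Gamma_j\ge9n\delta_j/16$, and every $l$ with $\delta_l<\delta_j/4$ has a strictly smaller gain.

The root's candidates include $j$ and none of its $s_j$ rivals with probability at least $\rho(1-s_j\rho)\ge\rho/2$. By Chernoff's bound, w.h.p. this happens in at least a fraction $\rho/4$ of the trees. After removing the trees for which Lemma 1 fails, a fraction $2\rho/9$ remains. Each contributes at least $9\delta_j/16$. ∎

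## C Proof of Theorem 2

Constants may depend on $K$. We take $A$ large and work far enough along the sequence.

### C.1 The models

Let $\alpha_i=1/(1+4^i)$ for $1\le i\le K$. Let $\mu$ be the law on $\{0,\dots,K\}$ with $\mu(\{i,\dots,K\})=\alpha_i$.

We distinguish cases (i), (ii) and (iii), according to whether $1/n$, $1/q$ or $\rho$ is the largest term of $\tau$. Put $h=0$ in cases (i) and (ii), and $h=\lceil L^2/\rho\rceil$ in case (iii). Put $\beta^2=\delta L^6$. Then $h=o(p)$, $h\beta^2\to0$ and $\beta L\to0$.

In model $i\in\{1,\dots,K\}$, the predictors are independent. The variable $X_1$ is Bernoulli$(\alpha_i)$, the *masking variables* $X_2,\dots,X_{h+1}$ are Bernoulli$(\alpha_1)$, and the rest have law $\mu$. The response is $\pm1$, with
$$g(\mathbf x)=\sqrt{\frac{\delta}{\alpha_i(1-\alpha_i)}}\,(x_1-\alpha_i)+\phi\Big(\beta\sum_{l=2}^{h+1}(x_l-\alpha_1)\Big),$$
where $\phi$ clips its argument to $[-1/2,1/2]$. In model 0, $X_1$ has law $\mu$ and the first term is absent. The law of $(Y,X_2,\dots,X_p)$ is the same in all $K+1$ models.

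Expected MDI does not depend on $B$, so we consider one tree. By Lemma 3, we may impose a depth limit $D\asymp L$. All quantities below are bounded by a fixed power of $np$, so the failure of high probability events changes their expectations by $o(1/p)$.

In models $i\ge1$, we have $\delta_1=\delta$ and $G_1(t)\le\delta P(t)$. Given a cell $t$ with at most $D$ constraints, the argument of $\phi$ has mean at most $\beta D$ in absolute value and variance at most $h\beta^2$. So a masking variable not fixed by $t$ has $c\beta^2P(t)\le G_l(t)\le\beta^2P(t)$. In particular, $\min_{j\in\mathcal S}\delta_j=\delta$. For such $l$, Lemma 1 gives
$$\Gamma_1(t)\le C(\delta N(t)+L^2),\qquad c\beta^2N(t)-CL^2\le\Gamma_l(t)\le C(\beta^2N(t)+L^2).\tag{6}$$
These bounds also hold in model 0.

Apply the construction of Section 3 with $j=1$. Let $T^\circ$ be the tree that ignores $X_1$, and let $\mathcal F$ contain everything except the column of $X_1$ and its tie-breakers. Then $T^\circ$ and the values of $w$ at its nodes are $\mathcal F$-measurable, and have the same law in all models. We consider only nodes of depth less than $D$. Say that a column *wins* at a node if it leads there and $\xi_u=1$. The actual tree agrees with $T^\circ$ along each path until $X_1$ first wins.

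### C.2 Large nodes

Call $t$ *large* if $N(t)>1/(\delta L^3)$, and *small* otherwise. At a large node, (6) gives $\Gamma_1(t)\le C\delta L^5N(t)$.

- In case (i), there are no large nodes.
- In case (ii), large nodes contribute at most $C\rho D\delta L^5=o(1/p)$ to $\mathbb E\,\mathrm{MDI}_1$.
- In case (iii), $O_u$ contains a masking variable not fixed by $t$, except with probability $(1-(h-D)/p)^{q-1}\le e^{-cL^2}$. At a large node, its gain is at least $c\delta L^6N(t)$. So w.h.p. $X_1$ leads at no large node, in any of the models.

### C.3 A change of measure

Let $j\le h+1$ in a model $i\ge1$, and let $\nu$ be the law of $X_j$. Put $\epsilon^2=\delta$ if $j=1$, and $\epsilon^2=\beta^2$ otherwise. Given the rest of its row, $X_j$ has $\nu$-density
$$\frac{1+Yg(\mathbf X)}{1+Y\,\mathbb E[g(\mathbf X)\mid\mathbf X_{-j}]}=1+e(X_j),\qquad |e|\le C\epsilon,\quad\int e\,d\nu=0.$$
On a set of at most $1/(\epsilon^2L^3)$ rows, the log likelihood ratio is at most the sum of the terms $e$. Under the true conditional law, this sum has mean $O(L^{-3})$. By Hoeffding's inequality, it exceeds its mean by $L^{-1/2}$ with probability at most $e^{-cL^2}$. Hence any function $F\in[0,n]$ of these entries and of the tie-breakers of $j$ satisfies
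$$\mathbb E[F\mid\text{everything else}]\le(1+o(1))\,\mathbb E_\nu F+ne^{-cL^2},\tag{7}$$
where the entries are i.i.d. $\nu$ under $\mathbb E_\nu$.

For a column $x$ and a small node $t$ of $T^\circ$, let $F_t(x)$ be the gain of $x$ at $t$ if $x$ wins at $t$ and at no small ancestor of $t$. Otherwise let $F_t(x)=0$. This depends only on the entries of $x$ in the highest small node on the path to $t$.

Let $Z$ be a fresh column of i.i.d. $\mu$ entries, and put $Z^i=\mathbf 1\{Z\ge i\}$ entrywise. All these columns use the tie-breakers of variable 1. Section C.2 and (7) show that in model $i\ge1$,
$$n\,\mathbb E\,\mathrm{MDI}_1\le(1+o(1))\,\mathbb E\sum_tF_t(Z^i)+o(n/p).\tag{8}$$
Here and in the next subsection, sums run over the small nodes of $T^\circ$.

### C.4 Small nodes

We prove three inequalities:
$$\mathbb E\sum_tF_t(Z)\le(1+o(1))\,n/p,\tag{9}$$
$$\mathbb E\sum_t\max_iF_t(Z^i)\le\mathbb E\sum_tF_t(Z)+o(n/p),\tag{10}$$
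$$\sum_i\mathbb E\sum_tF_t(Z^i)\le4\,\mathbb E\sum_t\max_iF_t(Z^i)+o(n/p).\tag{11}$$
Together with (8), they give the second part of (2) for some $i$. By Lemma 1 in model 0, all gains of $Z$ and $Z^i$ are at most $C\Lambda$ w.h.p. By Lemma 2, we may restrict to the $\mathcal F$-measurable event that $w\le\eta\asymp L^2/q$ at every node of $T^\circ$.

*Proof of (9).* In model 0, there are $p-h$ exchangeable irrelevant variables, including $X_1$. So $\mathbb E\,\mathrm{MDI}_1\le1/(p-h)$. Take $Z$ as the column of $X_1$. Each $F_t(Z)$ is counted in $n\,\mathrm{MDI}_1$ unless $Z$ wins at a large ancestor of $t$.

That event is impossible in case (i) and negligible in case (iii). In case (ii), the expected number of nodes at which $\xi=1$ holds both at the node and at some ancestor is at most $2\rho^2nD$. These nodes contribute at most $C\Lambda\eta\rho^2nD$. This is $o(n/p)$, since $\rho\le1/q\le L^{-A}$.

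*Proof of (10).* The gain of $Z$ is the largest of the gains of the $Z^i$, so $Z$ leads exactly when some $Z^i$ does. Thus $F_t(Z^i)>F_t(Z)$ requires that $Z^i$ wins at $t$ and that some $Z^{i'}$ with $i'\ne i$ leads at an ancestor.

Condition on $\mathcal F$, and fix $t$, the ancestor, $i$ and $i'$. Let $f(Z^i)$ and $f'(Z^{i'})$ be the probabilities of leading at the two nodes, taken over their independent tie-breakers. Both functions take values in $[0,1]$ and have mean at most $\eta$.

Corresponding entries of $Z^i$ and $Z^{i'}$ have correlation $2^{-|i-i'|}$. Expanding in products of standardized entries, indexed by sets of rows $J$, gives
$$\mathbb E[f(Z^i)f'(Z^{i'})]=\sum_J2^{-|i-i'||J|}\hat f(J)\hat f'(J).\tag{12}$$

We use the general hypercontractivity theorem [12, Chapter 10]. On a finite product space whose coordinates have atoms at least $\alpha$, it gives
$$\sum_J\sigma^{2|J|}\hat f(J)^2\le\|f\|_{\lambda/(\lambda-1)}^2\quad\text{if }\lambda>2\text{ and }0\le\sigma\le(\lambda-1)^{-1/2}\alpha^{1/2-1/\lambda}.$$
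Take $\alpha=\alpha_K$ and $\lambda$ so close to 2 that $\sigma^2=1/2$ is allowed. By Cauchy–Schwarz, (12) is at most $\eta^{2-2/\lambda}=\eta^{1+c}$. Summing over nodes with $\xi_u=1$, their ancestors and the pairs $(i,i')$ bounds the total error by $C\Lambda\rho nD\eta^{1+c}$. This is $o(n/p)$ for $q\ge L^A$ with $A$ large.

*Proof of (11).* There are at most $nD/L^6$ nodes with $N(t)>L^6$. They contribute at most $C\Lambda\rho\eta nD/L^6=o(n/p)$. Condition on $\mathcal F$ and fix an impure small node with $N(t)\le L^6$.

We first claim that a two-part partition of its rows either separates the labels perfectly or can be strictly improved by moving one row, with all its bootstrap copies. Order the parts by their means. If the partition is not perfect, the upper part contains a $-1$ or the lower part contains a $+1$. By symmetry, assume the former. The upper part also contains a $+1$, since the node is impure. Moving the $-1$ row to the lower part does not increase the sum of squares about the old means. The upper mean changes, so recentering decreases the sum strictly. This proves the claim.

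Let $y_0$ be the largest gain in $O_u$. The gain of $Z^i$ exceeds $y_0$ with probability at most $\eta$. If $Z^i$ is nonconstant with gain at least $y_0$, it is either perfect or one flip away from a configuration with gain above $y_0$. Each of the two perfect configurations has probability at most $\alpha_i$, and a flip changes probabilities by a factor of at most $1/\alpha_K$. So for every value of the tie-breakers,
$$\sum_i\mathbb P(Z^i\text{ leads at }t)\le\sum_i\big(2\alpha_i+L^6\eta/\alpha_K\big)\le\tfrac23+o(1)\le1.$$

Now fix the tie-breakers and $y\ge0$. Put $\pi_i=\mathbb P(F_t(Z^i)>y)$ and $M=\sum_i\mathbf 1\{F_t(Z^i)>y\}$. Then $\mathbb EM\le1$. The expansion (12), applied to the centered indicators, gives
$$\mathrm{Var}\,M\le\sum_{i,i'}2^{-|i-i'|}\sqrt{\pi_i\pi_{i'}}\le3\,\mathbb EM.$$
Therefore $\mathbb P(M>0)\ge(\mathbb EM)^2/\mathbb EM^2\ge\mathbb EM/4$. Integrating over $y$ and the tie-breakers proves (11).

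### C.5 The irrelevant variables

W.h.p., any two rows differ in at least $cp$ coordinates. At an impure node, all candidates are then constant with probability at most $e^{-cq}$. So all leaves are pure w.h.p. Since $|\mathbb EY|\le\beta\sqrt h\to0$, the expected total importance tends to 1.

It remains to bound the share of the masking variables. By (6), their splits at nodes with $N(t)>1/(\beta^2L^3)$ contribute at most $C\beta^2L^5D=o(1)$ in total. At the other nodes, their gains are at most $C\Lambda$. For a masking variable $l$, apply Lemma 2 and (7) to the tree that ignores $l$. Since a Bernoulli$(\alpha_1)$ column is a cut of a $\mu$ column, the expected number of these splits is at most $C\rho\eta n$. Together they contribute at most $Ch\rho\eta\Lambda\le CL^6/q=o(1)$.

Thus $\sum_{k\notin\mathcal S}\mathrm{MDI}_k$ is at most 1 and its mean tends to 1. This proves the first part of (2) for any $B$. The probability bound follows from Markov's inequality. When $K=1$, every predictor is Bernoulli$(\alpha_1)$. ∎

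## D Proof of Theorem 3

(a) The values $z_1,\dots,z_r$ determine a path of addresses $u_0,\dots,u_r$. With probability at least $(\rho/2)^{r+1}$, the only relevant candidate at each $u_i$ is $X_{i+1}$. By Lemma 1, $\Gamma_{i+1}(t_i)\ge n\delta/2$, which exceeds every irrelevant gain. The tree then follows $t_0,\dots,t_r$ and splits $t_r$ on $X_{r+1}$. Chernoff's bound gives $\mathrm{MDI}_{r+1}\ge c\delta\rho^{r+1}$ w.h.p., as in Proposition 2. Compare this with the second bound of Proposition 1.

(b) By Lemma 3, take $D\asymp L$. For $l\le r$, let $T^{(l)}$ be the tree that ignores $X_l$. The function $\mathbb E[Y\mid\mathbf X_{-l}]$ does not involve $X_{r+1}$, and it determines the conditional law of $Y$. Hence $X_{r+1},\dots,X_p$ are exchangeable for $T^{(l)}$, and the expected importance of $X_{r+1}$ in that tree is at most $1/(p-r)$.

A split on $X_{r+1}$ with no split on $X_l$ above it is also a split of $T^{(l)}$. The remaining splits on $X_{r+1}$ lie below splits on all of $X_1,\dots,X_r$. They occur at disjoint nodes and have gain at most $N(t)$. A given bootstrap draw reaches such a split only if all $r+1$ variables are candidates at distinct depths of its path. This has probability at most $(D\rho)^{r+1}=o(1/p)$. Hence
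$$\mathbb E\,\mathrm{MDI}_{r+1}\le\frac r{p-r}+o(1/p).$$

Finally, each relevant variable has expected importance at most $D\rho\to0$. We have $\mathbb EY=0$, and the leaves are pure w.h.p. as in Section C.5. So the irrelevant variables have total importance tending to 1. ∎

## E Proofs of Corollary 1 and Remark 1

**Corollary 1.** Cutting at zero gives $\delta_j\ge2\beta_j^2/\pi$. Recovery follows from Theorem 1 and Remark 2.

For prediction, fix a fitted tree and route a fresh $\mathbf X$ through it. Let $Q_j$ be the event that its path has a split on $X_j$. This event depends only on $\mathbf X_{-j}$, and $\sum_j\mathbb P(Q_j)\le D$. Put
$$H_j=\mathbb E[X_j\mid\text{leaf}]=\mathbb E[X_j\mathbf 1_{Q_j}\mid\text{leaf}].$$
Then $\mathbb EH_j^2\le\mathbb P(Q_j)$. The $H_j$ are orthogonal, because they are terminal values of martingales along the path and each split changes only one of them. Hence $\mathrm{Var}(\mathbb E[g\mid\text{leaf}])\le CD/s$.

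W.h.p., all leaf means are at most $C\sqrt L$ in absolute value. Every tree predictor, and therefore $\hat g$, then has covariance at most $C\sqrt{\Lambda/s}$ with $g$. The claim follows from $\mathbb E_{\mathbf X}(\hat g-g)^2\ge\mathrm{Var}(g)-2\,\mathrm{Cov}(\hat g,g)$. ∎

**Remark 1.** Let $f=\mathbb E[Y\mid X_j]-\mathbb EY$, so that $|f|\le2$. For $y>0$, the events $\{f>y\}$ and $\{f<-y\}$ are half-lines in $X_j$. Cutting at their endpoints, or passing to a limit of cuts, shows that each has probability at most $\delta_j/y^2$. Therefore
$$v_j\le\frac{v_j}2+\int_{\sqrt{v_j/2}}^2\frac{4\delta_j}{y}\,dy=\frac{v_j}2+2\delta_j\log(8/v_j).$$
The bound $\delta_j\le v_j$ is Jensen's inequality. ∎
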